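# Frequency Response of Interval Systems: Sharp Limits of Kharitonov-Like Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The index of strict positive realness of a stable interval plant is the infimum of the real part of its frequency response over all members and frequencies. We determine how well it can be estimated from $N$ members whose relative positions in the coefficient box are prescribed. Eight Kharitonov plants give a positive index to within the factor $3/4$, and a positive minimal real part at one frequency to within the factor $4\sqrt2-5$. Both constants are sharp. For numerator and denominator of equal order $n\ge7$, we find the best factor for every $N$, allowing test plants that are not vertices. Improving on $3/4$ takes twelve plants, and estimating a negative index within any constant factor also takes twelve. Doing both takes sixteen. For $n\ge7$, any eleven prescribed members can satisfy the circle criterion in an arbitrarily large sector while another member is destabilized by the gain $\cos^2t$.

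## 1 Introduction

Kharitonov's theorem [1] decides the stability of a real interval polynomial from four of its members. Similar reductions are known for the frequency response of an interval plant, which has sixteen Kharitonov vertices. Chapellat, Dahleh and Bhattacharyya [2], and Wang and Huang [3], showed that eight of them decide strict positive realness (SPR). The Kharitonov plants also determine the sector allowed by the circle criterion [2], and their role in the Nyquist envelope was described by Hollot and Tempo [4].

The closest earlier work is that of Wang [5] on the index $\gamma_1$, the infimum of the real part over the whole family. One set of twelve vertices gives $\gamma_1$ when it is positive, and a different set of twelve gives it when it is negative. Wang proposes the value $\gamma_0$ obtained from the second set as an index for both signs. When $\gamma_0>0$, his Theorem 4 concludes only that $\gamma_1\ge0$. Further twelve-vertex theorems appear in [6, 7]. These results show that certain vertices suffice for an exact answer. They leave open whether fewer plants, possibly not vertices, could give an exact or approximate one.

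In this paper, we replace $\gamma_1\ge0$ by the sharp bound $\gamma_1\ge\frac34\gamma_0$, and show that eight plants already achieve this factor. We then prove matching lower bounds against every prescribed choice of test plants. For numerator and denominator of equal order $n\ge7$, the best guaranteed factors are as follows, where $1$ means exact and $0$ means no constant factor.

| Number of test plants | $\le7$ | $8$–$11$ | $12$–$15$ | $\ge16$ |
|---|---|---|---|---|
| Positive index | $0$ | $3/4$ | $1$ | $1$ |
| Negative index | $0$ | $0$ | $1$ | $1$ |
| One test for both signs | $0$ | $0$ | $3/4$ | $1$ |

The entries $1$ follow from [5]. To our knowledge the constant $3/4$ and the lower bounds for arbitrary test plants are new. We use the rectangular value sets of Dasgupta [8]. The passage to *first order* complex polynomials is suggested by [5], where it yields vertex theorems. Here it yields extremal examples.

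## 2 Preliminaries

Let $1\le m\le n$, and consider the real interval polynomials

$$K^m=\Big\{g=\sum_{i=0}^m a_is^i: a_i\in[a_i^-,a_i^+]\Big\},\qquad K^n=\Big\{f=\sum_{i=0}^n b_is^i: b_i\in[b_i^-,b_i^+]\Big\}.$$

Intervals may be single points. The interval plant $\{g/f\}$ is *stable* if every $f\in K^n$ is Hurwitz of degree $n$. A transfer function is SPR if its denominator is Hurwitz and its real part is positive at every $j\omega$, $\omega\in\mathbb R$.

A member is specified by its *position* $\theta=(p_0,\dots,p_m,q_0,\dots,q_n)\in\Theta=[0,1]^{m+n+2}$, through

$$a_i=a_i^-+p_i(a_i^+-a_i^-),\qquad b_i=b_i^-+q_i(b_i^+-b_i^-).$$

Put $\hat p_i=p_i$ for $i\equiv0,1\pmod4$, and $\hat p_i=1-p_i$ otherwise. Let $\xi$ and $\eta$ be the averages of $\hat p_i$ over even and odd $i$, respectively. Define $\xi',\eta'$ from the $q_i$ in the same way.

Each value $(\xi,\eta,\xi',\eta')\in\{0,1\}^4$ comes from exactly one position. These are the sixteen Kharitonov plants. Regarding $(\xi,\eta)$ and $(\xi',\eta')$ as corners of the unit square, the three sets of [5] are:

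- $I_2$: the eight pairs of adjacent corners;
- $I_1$: $I_2$ together with the four pairs of opposite corners;
- $I_3$: $I_2$ together with the four pairs of equal corners.

We also need

$$\Sigma=\{\theta:\ (\xi',\eta')\in\{0,1\}^2,\ \text{and }\xi=\xi'\text{ or }\eta=\eta'\}\supset I_3 .$$

For a stable interval plant, denote

$$\gamma(\theta)=\inf_{\omega\in\mathbb R}\Re\frac{g_\theta(j\omega)}{f_\theta(j\omega)},\qquad \gamma(T)=\min_{\theta\in T}\gamma(\theta),\qquad\gamma_1=\gamma(\Theta),\qquad\gamma_0=\gamma(I_3).$$

A *testing set* is a nonempty finite set $T\subset\Theta$. It may depend on $m,n$, but not on the interval endpoints. Its guaranteed factors are

$$c_+(T)=\inf_{\gamma_1>0}\frac{\gamma_1}{\gamma(T)},\qquad c_-(T)=\inf_{\gamma_1<0}\max\Big\{0,\frac{\gamma(T)}{\gamma_1}\Big\},$$

with the infima taken over stable interval plants of orders $m,n$. A positive index requires $m=n$, so $c_+$ is used only in that case.

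**Lemma 1** [5, Corollary 1a, Theorems 3 and 4]. For a stable interval plant, $\gamma_1=\gamma(I_1)$ if $\gamma_1>0$, and $\gamma_1=\gamma(I_3)$ if $\gamma_1<0$.

For $\omega\ge0$, the value sets $K^m(j\omega)$ and $K^n(j\omega)$ are rectangles

$$G=[a,A]+j[b,B],\qquad F=[x,X]+j[y,Y],$$

whose corners are the values of the corresponding Kharitonov polynomials [8]. Write $u_{11}=a+jb$, $u_{12}=a+jB$, $u_{21}=A+jb$, $u_{22}=A+jB$, and label the corners $v_{kl}$ of $F$ likewise.

A *symmetry* is one of the eight maps $z\mapsto j^rz$, $z\mapsto j^r\bar z$, applied to both rectangles. It preserves $\Re(u/v)$ and relabels the corners by a symmetry of the square. Hence it preserves $I_1,I_2,I_3$.

**Lemma 2.** Suppose $0\notin F$ and $\Re(u/v)\ge1$ for the eight corner pairs in $I_2$. Then $\Re(u/v)\ge4\sqrt2-5$ on $G\times F$. Moreover, $\Re(u/v)\ge3/4$ on $G\times F$ unless, after a symmetry,

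$$0<a<X,\qquad b<y<0<Y<B. \tag{1}$$

Proof: For $c>0$, the function $\Re(u\bar v)-c|v|^2$ is concave in $v$, so we may take $v$ to be a corner. After a symmetry, $v$ lies in the closed first quadrant, and the worst numerator is $u=u_{11}$. The corners $v_{21},v_{12}$ are covered by the hypothesis, which for them reads

$$X(X-a)\le y(b-y),\qquad Y(Y-b)\le x(a-x). \tag{2}$$

Let $v=v_{11}$, so that $x,y\ge0$. If $y(y-b)>0$, then $y(y-b)\le Y(Y-b)$, and (2) gives $x(x-a)+y(y-b)\le0$. The same conclusion follows symmetrically if $x(x-a)>0$, and trivially if neither term is positive. Hence $\Re(u/v)\ge1$.

Let $v=v_{22}$, so that $X,Y\ge0$. Reflecting in the diagonal, assume $a\ge b$. If $a\le0$, the inequalities $aX+by>0$ and $ax+bY>0$ force $y<0$ and $x<0$, which gives $0\in F$. Thus $a>0$, and we scale both rectangles so that $a=1$. Put $P=X(X-1)$ and $Q=Y(Y-b)$. Then

$$\Re\frac uv=1-\frac{P+Q}{X^2+Y^2},$$

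and (2) gives $P\le b^2/4$ and $Q\le1/4$. There are four cases.

1) If $X\le1/2$, then $Q\le x(1-x)\le X(1-X)$, so $P+Q\le0$.

2) If $1/2\le X\le1$, then $P+Q\le(X-\frac12)^2\le X^2/4$.

3) Suppose $X>1$ and $0\le b\le1$. If $Y\ge b$, then $P\le Y^2/4$ and $Q\le X^2/4$. If $Y<b$, then $Q\le0$ and $P\le X^2/4$.

In these three cases $\Re(u/v)\ge3/4$.

4) Suppose $X>1$ and $b<0$. The pairs $(u_{12},v_{22})$ and $(u_{12},v_{11})$ give

$$P\le Y(B-Y),\qquad y(y-B)\le x(1-x)\le\tfrac14 .$$

Since $P>0$, these inequalities and (2) imply (1), together with

$$P\le|y||b|,\qquad P\le YB,\qquad Y|b|\le\tfrac14,\qquad |y|B\le\tfrac14 .$$

Multiplying gives $P^2\le1/16$, so $X\le(1+\sqrt2)/2$. Therefore

$$\frac{P+Q}{X^2+Y^2}\le\Big(1-\frac1{2X}\Big)^2\le6-4\sqrt2 .\qquad∎$$

A *first order model* consists of a complex number $\rho$ with $|\rho|=1$, a real number $\kappa\ge0$, and rectangles $G,F$ with $\Re(v/\rho)>0$ on $F$. To a position $\theta$ assign

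$$u=a+(A-a)\xi+j\big(b+(B-b)\eta\big),\qquad v=x+(X-x)\xi'+j\big(y+(Y-y)\eta'\big).$$

As $t$ varies, $1/(jt+v/\rho)$ traces a circle whose center and radius both equal $1/(2\Re(v/\rho))$. Hence

$$\mu(\theta):=\inf_{t\in\mathbb R}\Re\frac{\kappa\rho jt+u}{\rho jt+v}=\kappa-\frac{|w|-\Re w}{2\Re(v/\rho)},\qquad w=\frac{u-\kappa v}{\rho}. \tag{3}$$

Applying a symmetry to $\rho,G,F$ preserves (3) and moves $(\xi,\eta)$ and $(\xi',\eta')$ by the same symmetry of the unit square. The conditions defining $\Sigma$ are invariant under this action.

**Lemma 3.** Let $n\ge7$, and consider a first order model, with $\kappa=0$ if $m<n$. For small $\varepsilon>0$ there are stable real interval plants of orders $m,n$ such that $\gamma(\theta)\to\mu(\theta)$ uniformly on $\Theta$ as $\varepsilon\to0$.

Proof: Let $f_0(s)=c(s^2+1)(s+r)^{n-2}$ with $c,r>0$. As $r$ varies, the argument of $f_0'(j)=2jc(j+r)^{n-2}$ covers an open interval of length $(n-2)\pi/2>2\pi$. So we can arrange $f_0'(j)=\rho$.

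Choose an interval polynomial $\tilde g$ of order $m$ whose even coefficients have equal widths with sum $A-a$, and whose odd coefficients have equal widths with sum $B-b$. Take the coefficients of index at least two to be positive. Translating the first two intervals gives $\tilde g_\theta(j)=u$ for all $\theta$. Choose $\tilde f$ of order $n$ similarly, with $\tilde f_\theta(j)=v$, and set

$$g_\theta=\kappa f_0+\varepsilon\tilde g_\theta,\qquad f_\theta=f_0+\varepsilon\tilde f_\theta. \tag{4}$$

Uniformly in $\theta$, the roots of $f_\theta$ are $j-\varepsilon v/\rho+O(\varepsilon^2)$, its conjugate, and $n-2$ roots near $-r$. Hence the family is stable for small $\varepsilon$.

Write $\omega=1+\varepsilon t\ge0$. Uniformly for bounded $t$,

$$\frac{g_\theta}{f_\theta}(j\omega)-\kappa=\frac{\varepsilon(\tilde g_\theta-\kappa\tilde f_\theta)}{f_0+\varepsilon\tilde f_\theta}(j\omega)\longrightarrow\frac{u-\kappa v}{\rho jt+v}. \tag{5}$$

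Also $|f_0(j\omega)|\ge c'|\omega-1|(1+\omega)^{n-1}$ for some $c'>0$, so

$$\frac{\varepsilon(|\tilde g_\theta(j\omega)|+|\tilde f_\theta(j\omega)|)}{|f_0(j\omega)|}\le C\Big(\varepsilon+\frac2{|t|}\Big).$$

Thus both sides of (5) are uniformly small when $|t|$ is large and $\varepsilon$ is small. The infima of their real parts therefore converge uniformly. ∎

## 3 Pointwise Strict Positive Realness

Theorem 2 of [5] says that the eight plants in $I_2$ decide whether the real part is positive at a given frequency. They also control its size.

**Theorem 1.** Fix $\omega\in\mathbb R$ with $0\notin K^n(j\omega)$, and suppose

$$\beta:=\min_{\theta\in I_2}\Re\frac{g_\theta(j\omega)}{f_\theta(j\omega)}>0 .$$

Then every member satisfies

$$\Re\frac{g(j\omega)}{f(j\omega)}\ge(4\sqrt2-5)\beta .$$

The constant cannot be increased, even if $I_2$ is replaced by $I_3$.

Proof: By conjugation assume $\omega\ge0$. Divide the numerators by $\beta$ and apply Lemma 2. Sharpness is shown by Example 1. ∎

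**Example 1.** For small $Y>0$, put $B=1/(4Y)-Y$ and $P=\frac14-2Y^2$, and let $X>1$ solve $X(X-1)=P$. Consider

$$\frac{2Bs^2+[1,2]s+[B,3B]}{s^2+[\frac12,X]s+[1-Y,1+Y]}.$$

All numerators and denominators are Hurwitz. At $\omega=1$ we have $\Re(g\bar f)-|f|^2=U+V$, where $U=b_1(a_1-b_1)$ and $V=\Re f\,(\Re g-\Re f)$.

At a vertex, $U\ge1/4$ if $a_1,b_1$ are at the same end of their intervals, and $U\ge-P$ otherwise. Likewise, $V=P$ if $a_0,b_0$ are at the same end, and $V=-1/4$ otherwise. Hence every plant in $I_3$ has real part at least $1$. The vertex $a_1=1$, $a_0=B$, $b_1=X$, $b_0=1+Y$ has real part

$$1-\frac{P+\frac14}{X^2+Y^2}\longrightarrow4\sqrt2-5\qquad(Y\to0).$$

## 4 Further Extensions and Applications

### 4.1 Index of Strict Positive Realness

When the eight plants are tested at all frequencies, a winding number excludes configuration (1), and the constant improves.

**Theorem 2.** If the interval plant is stable and $\gamma(I_2)>0$, then

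$$\gamma_1\ge\tfrac34\,\gamma(I_2).$$

In particular, $\gamma_0>0$ implies $\frac34\gamma_0\le\gamma_1\le\gamma_0$.

Proof: By scaling, it suffices to show that $\gamma(I_2)>1$ implies $\gamma_1\ge3/4$. Changing the signs of all polynomials if necessary, assume $f(0)>0$ throughout $K^n$.

For a pair $(g,f)$ in $I_2$, let $h=g-f$. The function $h/f$ is stable and proper, and its real part has a positive lower bound on the imaginary axis. By the minimum principle, the same bound holds on the closed right half plane, including infinity. Hence $h$ is Hurwitz of degree $n$, with $h(0)>0$.

We use a standard consequence of the Hermite–Biehler theorem. If two such polynomials have the same even part or the same odd part, the segment joining their values at $j\omega$ avoids $0$. Indeed, both arguments increase strictly from $0$. At the $i$-th positive zero of a common real part, both equal $(i-\frac12)\pi$. At the $i$-th positive zero of a common imaginary part, both equal $i\pi$.

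Suppose some member has real part below $3/4$ at $\omega_0\ge0$. By Lemma 2, (1) holds at $\omega_0$ after a symmetry. Apply this same symmetry at every $\omega\ge0$, and consider the closed polygon with successive vertices

$$z_1=u_{11}-v_{21},\qquad z_2=v_{21},\qquad z_3=v_{22},\qquad z_4=u_{12}-v_{22}.$$

It depends continuously on $\omega$, and none of its sides ever contains $0$:

- The sides $[z_1,z_2]$ and $[z_3,z_4]$ avoid $0$ because $\Re(z_1/z_2)>0$ and $\Re(z_4/z_3)>0$.
- The side $[z_2,z_3]$ lies in $F$, which excludes $0$ by stability.
- Up to the fixed symmetry, $z_1,z_4$ are the values of two of the polynomials $h$. Since $\Re z_1=\Re z_4$ for every $\omega$, these polynomials share their even or odd part. So $[z_4,z_1]$ avoids $0$.

The winding number about $0$ is therefore constant. At $\omega=0$ all four vertices lie on one open ray, so it is $0$. At $\omega_0$, (1) places $z_1,z_2,z_3,z_4$ in the open third, fourth, first and second quadrants, so it is $1$. This is a contradiction. ∎

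**Example 2.** For $A\ge5/4$ and small $\varepsilon>0$, consider the stable interval plant

$$\frac{s^2+[1+3\varepsilon,\;A+3\varepsilon]s+[\varepsilon,\;\frac14+\varepsilon]}{[\varepsilon,1]s^2+[\frac12,1]s+\varepsilon}.$$

Put $a'=a_1-3\varepsilon\in[1,A]$ and $h_0=a_0-\varepsilon\in[0,\frac14]$. At $s=j\omega$,

$$\begin{aligned}\Re\big((g-f)\bar f\big)&=\big(h_0-(1-b_2)\omega^2\big)(\varepsilon-b_2\omega^2)+b_1(a_1-b_1)\omega^2\\&\ge\omega^2\big[b_1(a'-b_1)-h_0b_2+\varepsilon/2\big].\end{aligned}$$

The term $b_1(a'-b_1)$ is nonnegative, and it is at least $1/4$ if $a'\ge5/4$ or $b_1=1/2$. Hence a member has index at least $1$ whenever

$$a'\ge\tfrac54\quad\text{or}\quad b_1=\tfrac12\quad\text{or}\quad h_0=0\quad\text{or}\quad b_2=\varepsilon. \tag{6}$$

This covers fifteen Kharitonov plants, including all of $I_3$. The sixteenth is

$$1+\frac{3\varepsilon s+\frac14}{s^2+s+\varepsilon}.$$

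At any fixed $\omega>0$, its real part tends to $1-1/(4(1+\omega^2))$ as $\varepsilon\to0$. Together with Theorem 2, this gives $\gamma_1\to3/4$. Thus Theorem 2 is sharp already in order two.

**Lemma 4.** Let $m=n\ge2$, $1\le k\le n-1$ and $d=\pm1$. If $c_+(T)>3/4$, then some $\theta\in T\setminus\Sigma$ has $p_k=0$ and $p_{k-d}>0$.

Proof: We raise the order of Example 2 by two operations. The first reverses the coefficients of numerator and denominator. It preserves stability and all indices.

The second replaces $(g,f)$ by $(sg+\tau,\,sf+\tau)$ with small $\tau>0$. It preserves stability, since the new root is $-\tau/f(0)+O(\tau^2)$. The new transfer function is

$$1+\Big(\frac gf-1\Big)E,\qquad E=\frac{sf}{sf+\tau}.$$

As $\tau\to0$, $E(j\omega)\to1$ uniformly away from $\omega=0$. Along sequences with $\tau,\omega\to0$, $E$ is bounded and its limit points lie on the circle with diameter $[0,1]$, while $g/f$ tends to the real number $g(0)/f(0)$. Also $E(0)=0$. So for a member of index $\gamma$, the new index tends to $\min\{\gamma,1\}$.

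Using these operations, move the uncertain coefficients $a_0,a_1,b_1,b_2$ to the places $a_{k-d},a_k,b_k,b_{k+d}$ of a plant of order $n$. Choose $A$ so that $a'\ge5/4$ at every point of $T\cup I_2$ with $p_k>0$. Given a small $\delta>0$, choose $\varepsilon$ and then the successive values of $\tau$ small enough. Then $\gamma_1\le3/4+\delta$, and by (6) every $\theta\in T\cup I_2$ has $\gamma(\theta)\ge1-\delta$ unless

$$p_k=0,\qquad p_{k-d}>0,\qquad q_k>0,\qquad q_{k+d}>0. \tag{7}$$

No point of $\Sigma$ satisfies (7), because such a point has either $p_k=q_k$ or $p_{k-d}=1-q_{k+d}\in\{0,1\}$. If the conclusion of the lemma fails, then $\gamma(T\cup I_2)\ge1-\delta$. Theorem 2 gives $\gamma_1>0$, and letting $\delta\to0$ gives $c_+(T)\le3/4$. ∎

In particular, $c_+(I_2)=c_+(I_3)=3/4$ for every $m=n\ge2$.

**Theorem 3.** Let $n\ge7$, and let $T$ be any testing set.

1) If $m=n$ and $c_+(T)>0$, then $I_2\subset T$.

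2) If $m=n$ and $c_+(T)>3/4$, then $|T\setminus\Sigma|\ge4$.

3) If $1\le m\le n$ and $c_-(T)>0$, then $|T\cap\Sigma|\ge12$.

Proof: By Lemma 3, first order models may be used to bound $c_\pm(T)$ from above.

Proof of 1): Take $\rho=\kappa=1$ and

$$G=[1+\delta,2]+j[0,1],\qquad F=[1,2]+j[-1,0].$$

By (3), $\mu$ has the sign of $4\,\Re u\,\Re v-(\Im u-\Im v)^2$. For $\delta=0$ it is positive everywhere except at the single position $(\xi,\eta,\xi',\eta')=(0,1,0,0)\in I_2$, where it vanishes.

Suppose $T$ omits this position. As $\delta\downarrow0$, $\min_\Theta\mu$ is positive and tends to $0$, while $\min_T\mu$ has a positive limit. Thus $c_+(T)=0$. The symmetries act transitively on $I_2$, so all eight positions are necessary.

Proof of 2): Put $T'=T\setminus\Sigma$. Take $\rho=1$ and

$$G=[1,A]+j[0,\sqrt\kappa],\qquad F=[\tfrac12,1]+j[0,1/\sqrt\kappa],$$

where $A$ is so large that $\Re u\ge5/4$ at every point of $T$ with $\xi>0$. In (3) we have $w=\Re u-\kappa\Re v+j\sqrt\kappa(\eta-\eta')$. Expanding $|w|$ as $\kappa\to\infty$ gives, uniformly on $\Theta$,

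$$\mu(\theta)\longrightarrow\frac{\Re u}{\Re v}-\frac{(\eta-\eta')^2}{4(\Re v)^2}.$$

The minimum of this limit is $3/4$. The limit is at least $1$ if $\Re u\ge5/4$, or $\xi'=0$, or $\eta=\eta'$. This covers every point of $T$ that has $\xi>0$ or belongs to $\Sigma$. Hence $T'$ contains a point with $\xi=0$. By symmetry it also contains a point with $\xi=1$, one with $\eta=0$, and one with $\eta=1$.

Suppose $|T'|\le3$. One point $\theta\in T'$ then meets two of these four conditions, so its numerator is a Kharitonov vertex. For each point of $T'$, record whether $p_i$ is zero or positive. Write $e$ for one of these two symbols and $\bar e$ for the other. Since $\theta$ has $p_{i+2}=1-p_i\in\{0,1\}$, for $k=1$ or $k=2$ its record at $k,\dots,k+3$ has the form

$$(e,e,\bar e,\bar e).$$

The other two of the four conditions supply points of $T'$ with records

$$(\bar e,*,e,*)\qquad\text{and}\qquad(*,\bar e,*,e).$$

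By Lemma 4, both $(e,\bar e)$ and $(\bar e,e)$ occur in $T'$ at each pair of consecutive places in this window. The point $\theta$ supplies neither at the first pair, and neither at the last pair. So $T'$ has exactly two further points, and their records must be

$$(\bar e,e,e,\bar e)\qquad\text{and}\qquad(e,\bar e,\bar e,e).$$

None of the three records has $(\bar e,e)$ at the middle pair, a contradiction.

Proof of 3): For each corner of the unit square and each side through it, consider the positions with $(\xi',\eta')$ at that corner and $(\xi,\eta)$ on that side. These eight sets have union $\Sigma$. Sets belonging to different corners are disjoint, and the two belonging to one corner share exactly one position. If each set contains two points of $T$, then $|T\cap\Sigma|\ge4\cdot3=12$.

Otherwise, by symmetry, assume that $\{\xi=\xi'=\eta'=0\}$ contains at most one point of $T$. Let $\eta_0$ be its $\eta$ coordinate, or $0$ if there is no such point. Take $\kappa=0$, $\rho=e^{j\psi}$ with $0<\psi\le1/4$, and

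$$G=[0,R]+j[-\eta_0,1-\eta_0],\qquad F=\rho+[0,L]+j[0,L].$$

Then

$$\mu(\theta)=-\frac{|u|-\Re(u/\rho)}{2\,[1+L(\xi'\cos\psi+\eta'\sin\psi)]}.$$

Fix $\delta>0$. At a point of $T$ with $\xi'=\eta'=0$, either $u=0$, or $\xi>0$ and $|u|-\Re u\le1/(2R\xi)$. Choosing $R$ large and then $\psi$ small makes $\mu>-\delta$ at all these points. Choosing $L$ large afterwards makes $\mu>-\delta$ on the rest of $T$.

On the other hand, let $\theta^*$ have $\xi=\xi'=\eta'=0$ and $\eta\in\{0,1\}$ with $|\eta-\eta_0|\ge1/2$. There $u$ is imaginary, and

$$|u|\ge\tfrac12,\qquad\Re(u/\rho)\le\tfrac14|u|,\qquad\Re(v/\rho)=1. \tag{8}$$

Thus $\mu(\theta^*)\le-3/16$. Since $\delta$ is arbitrary, $c_-(T)=0$. ∎

**Theorem 4.** Let $m=n\ge7$. The maxima of $c_+(T)$, $c_-(T)$ and $\min\{c_+(T),c_-(T)\}$ over testing sets with $|T|\le N$ are given by the three rows of the table in Section 1. The second row also holds for $1\le m<n$, $n\ge7$.

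Proof: By Lemma 1 and Theorem 2, the nonzero entries are achieved by $I_2$ and $I_1$ in the first row, by $I_3$ in the second, and by $I_3$ and $I_1\cup I_3$ in the third.

Conversely, apply Theorem 3 and recall that $I_2\subset\Sigma$. The inequality $c_+>0$ requires eight points, and $c_+>3/4$ requires $8+4$. The inequality $c_->0$ requires twelve. Having both $c_->0$ and $c_+>3/4$ requires $12+4$. ∎

### 4.2 Closed Loop Systems

By Theorems 5 and 6 of [5], twelve vertices decide whether all closed loop transfer functions $g/(f+\lambda g)$, for a fixed $\lambda>0$, are SPR. Eleven plants do not suffice, even with an arbitrarily large gain margin. As in [5], the open loop need not be stable here.

**Theorem 5.** Let $m=n\ge7$, $|T|\le11$ and $\delta>0$. There is an interval plant such that $g_\theta/(f_\theta+\lambda g_\theta)$ is SPR for all $\theta\in T$ and all $\lambda\ge\delta$, while $g/(f+g)$ is not SPR for some member.

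Proof: Apply part 3) of Theorem 3 with numerator and denominator exchanged, and rescale. This gives a stable interval plant $\{f/g\}$ whose index exceeds $-\delta$ on $T$ and is below $-1$ at some other member.

For $\theta\in T$ and $\lambda\ge\delta$, the real part of $(f+\lambda g)/g$ has a positive lower bound. By the minimum principle, $f+\lambda g$ is Hurwitz, and so the reciprocal is SPR. For the other member, $(f+g)/g$ has negative real part at some frequency, and so does its reciprocal. ∎

### 4.3 Robust Absolute Stability

Consider a stable plant in negative feedback with a time-varying nonlinearity in the sector $[0,K]$, that is, $\Phi(t,0)=0$ and $0\le\sigma\Phi(t,\sigma)\le K\sigma^2$. The circle criterion guarantees absolute stability when the index exceeds $-1/K$. By Theorem 7 of [5], it suffices to check this on $I_3$. A test with fewer plants can miss an actual instability.

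**Theorem 6.** Let $n\ge7$, $1\le m\le n$, $|T|\le11$ and $K>0$. There is a stable interval plant with $\gamma(T)>-1/K$, one of whose members has an exponentially growing solution under the feedback $\Phi(t,\sigma)=\sigma\cos^2t$.

Proof: We use the classical mechanism of parametric resonance. Take the model in the proof of part 3) of Theorem 3, with $\delta=1/(18K)$. Let $u,v$ be its values at $\theta^*$. They satisfy (8), which is invariant under the symmetries. Since $\kappa=0$, translating $F$ by a real multiple of $j\rho$ changes neither $\mu$ nor (8). We may therefore assume that $(v+9u)/\rho$ is real.

Realize the model by (4). For small $\varepsilon$ we have $\gamma(T)>-\delta$. Close the loop at $\theta^*$ with the gain $k(t)=18\cos^2t=9(1+\cos2t)$. With $D=d/dt$, its equation is

$$f_0(D)z=-\varepsilon\big[\tilde f(D)z+k(t)\tilde g(D)z\big].$$

The monodromy matrix over the period $\pi$ is analytic in $\varepsilon$ near $0$. At $\varepsilon=0$ it has the semisimple double eigenvalue $-1$, corresponding to the solutions $z=\zeta e^{jt}+\bar\zeta e^{-jt}$.

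Let $f_1(s)=f_0(s)/(s-j)$. The coordinate $\zeta(t)=\rho^{-1}e^{-jt}f_1(D)z$ recovers the amplitude of these solutions and vanishes on the decaying modes of $f_0$. It satisfies $\dot\zeta=\rho^{-1}e^{-jt}f_0(D)z$. Substituting an unperturbed oscillating solution and integrating over one period gives

$$\zeta(\pi)=\zeta(0)+\pi\varepsilon M\zeta(0)+O(\varepsilon^2),\qquad M\zeta=-\frac{v+9u}{\rho}\,\zeta-\frac{9\bar u}{2\rho}\,\bar\zeta .$$

The real-linear map $M$ has eigenvalues

$$\lambda_\pm=-1-9\,\Re(u/\rho)\pm\tfrac92|u|.$$

By (8), $\lambda_+\ge-1+\frac94|u|\ge\frac18$.

The first order changes of a semisimple eigenvalue are the eigenvalues of the perturbation compressed by its spectral projection [9, Chapter II, §2]. Hence there is a Floquet multiplier $-(1+\pi\varepsilon\lambda_+)+o(\varepsilon)$, whose modulus exceeds $1$ for small $\varepsilon$.

Finally, multiply all numerators by $18$. The destabilizing gain becomes $\cos^2t$, and $\gamma(T)>-1/K$. ∎

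## 5 Conclusions

We have shown that the eight plants which decide strict positive realness also measure it. Their sharp factor is $4\sqrt2-5$ at one frequency, and $3/4$ over all frequencies for a stable family. For equal orders $n\ge7$, we have determined the best factor for every number of prescribed test plants. In that range the index $\gamma_0$ of [5] is optimal in two senses: no smaller testing set gives a constant factor for both signs, and no set of up to fifteen plants gives a better one. Our lower bounds concern positions fixed before the intervals are known, and we have not determined the full table for $n<7$.
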